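# A short proof of the bias expansion for nested estimation of mutual information

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The mutual information of a pair $\mathbf{x},\mathbf{y}\sim p(\mathbf{x},\mathbf{y})$ is

$$I(\mathbf{x},\mathbf{y})=\mathbb{E}_{p(\mathbf{x},\mathbf{y})}\left[\log\frac{p(\mathbf{y}|\mathbf{x})}{p(\mathbf{y})}\right].\tag{1}$$

It serves as an objective in Bayesian experimental design (Lindley, 1956) and in representation learning (van den Oord et al., 2018). When $p(\mathbf{y}|\mathbf{x})$ can be evaluated but $p(\mathbf{y})$ cannot, the usual estimator replaces $p(\mathbf{y})$ by a sample mean. The logarithm then turns the noise in that mean into bias.

Foster (2021, Theorem 1) expanded this bias rigorously, assuming one power moment and one logarithmic moment of the likelihood ratio. We give a shorter and more elementary proof, with the same hypotheses and an explicit constant. The idea is to *keep the sign of the Taylor remainder*. From below, the remainder is bounded by a cubic whose expectation is known exactly. From above, it is positive only when the sample mean is too small, and for positive variables that tail is controlled by the second moment alone. No inequality for absolute moments of sums is needed.

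The proof of Theorem 1 below uses no auxiliary lemma. The results after it are further applications of the method, and include an improvement of the error from $\mathcal{O}(m^{-3/2})$ to the optimal $\mathcal{O}(m^{-2})$.

## 2 The Nested Monte Carlo estimator

Draw $\mathbf{x}_i,\mathbf{y}_i\sim p(\mathbf{x},\mathbf{y})$ and $\mathbf{x}_{ij}\sim p(\mathbf{x})$, all draws being independent. The Nested Monte Carlo estimator (Ryan, 2003) is

$$A_{n,m}=\frac1n\sum_{i=1}^n\log\frac{p(\mathbf{y}_i|\mathbf{x}_i)}{\frac1m\sum_{j=1}^m p(\mathbf{y}_i|\mathbf{x}_{ij})}.\tag{2}$$

Its convergence was studied by Rainforth et al. (2018), Zheng et al. (2018) and Beck et al. (2018). Throughout, we write

$$U=\frac{p(\mathbf{y}|\mathbf{x})}{p(\mathbf{y})}\ \text{ with }\ \mathbf{x},\mathbf{y}\sim p(\mathbf{x})p(\mathbf{y}),\qquad v=v(\mathbf{y})=\frac{\mathrm{Var}_{p(\mathbf{x})}[p(\mathbf{y}|\mathbf{x})]}{p(\mathbf{y})^2},\tag{3}$$

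and $z_+=\max(z,0)$.

**Theorem 1** (Bias of $A_{n,m}$)**.** *Let $p,q>1$ satisfy $1/p+1/q=1$, and suppose that*

$$\mathbb{E}[U^{3p}]<\infty\quad\text{and}\quad\mathbb{E}[|\log U|^q]<\infty.\tag{4}$$

*Put $K=\|U^3\|_p\,(1+\|\log U\|_q)$. Then for all $n,m\ge1$,*

$$\left|\mathbb{E}[A_{n,m}]-I(\mathbf{x},\mathbf{y})-\frac{\mathbb{E}[v]}{2m}\right|\le 30K\,m^{-3/2}.\tag{5}$$

*Proof.* Let $U_j=p(\mathbf{y}_1|\mathbf{x}_{1j})/p(\mathbf{y}_1)$, let $\bar U$ be the mean of $U_1,\dots,U_m$, and put $Z=1-\bar U$. By (1) and (2), the bias is $\mathbb{E}[-\log\bar U]$. Write $\mathbb{E}_{\mathbf{y}}$ for expectation given $\mathbf{y}_1$, under which the $U_j$ are i.i.d. and positive with mean $1$ and variance $v$. The quantities

$$a=\mathbb{E}_{\mathbf{y}}[U_1^2],\qquad c=\mathbb{E}_{\mathbf{y}}[U_1^3],\qquad \ell=\mathbb{E}_{\mathbf{y}}[1+|\log U_1|]\tag{6}$$

are almost surely finite, and $1\le a^2\le c$ by Cauchy–Schwarz. Independence gives

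$$\mathbb{E}_{\mathbf{y}}[Z]=0,\qquad\mathbb{E}_{\mathbf{y}}[Z^2]=\frac vm,\qquad\mathbb{E}_{\mathbf{y}}[Z^3]=\frac{\mathbb{E}_{\mathbf{y}}[(1-U_1)^3]}{m^2}\ge-\frac{c}{m^2}.\tag{7}$$

So the left side of (5) is $|\mathbb{E}[r(\bar U)]|$, where

$$r(u)=-\log u-(1-u)-\frac{(1-u)^2}{2}=\int_u^1\frac{(1-t)^2}{t}\,dt=\frac{(1-u)^3}{3}+\int_u^1\frac{(1-t)^3}{t}\,dt.\tag{8}$$

The first integral is at most $0$ for $u\ge1$. The second is nonnegative for every $u>0$, and at most $(1-u)^3(-\log u)$ for $u\le1$. Hence

$$\tfrac13(1-u)^3\le r(u)\le(1-u)_+^3\,(1-\log u)\qquad\text{for all }u>0.\tag{9}$$

The lower bound is handled by (7). For the upper bound, put $s=(am)^{-1/2}\le1$. Since $e^{-t}\le1-t+t^2/2$ for $t\ge0$,

$$\mathbb{E}_{\mathbf{y}}\big[e^{s(1-U_j)}\big]\le e^s\left(1-s+\tfrac12as^2\right)\le e^{as^2/2}=e^{1/(2m)}.\tag{10}$$

In the product $e^{msZ}=\prod_je^{s(1-U_j)}$, bound the $i$th factor by $e$ and apply (10) to the others. For any function $w\ge0$ and any $i$, this gives

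$$\mathbb{E}_{\mathbf{y}}\big[e^{msZ}w(U_i)\big]\le e^{3/2}\,\mathbb{E}_{\mathbf{y}}[w(U_1)]\le5\,\mathbb{E}_{\mathbf{y}}[w(U_1)].\tag{11}$$

From $t_+^3\le6e^t$ we have $Z_+^3\le6(a/m)^{3/2}e^{msZ}$, and concavity of the logarithm gives $1-\log\bar U\le\frac1m\sum_i(1+|\log U_i|)$. Inserting these in (9), and using (7) and (11), we obtain

$$-\frac{c}{3m^2}\le\mathbb{E}_{\mathbf{y}}[r(\bar U)]\le30\,(a/m)^{3/2}\,\ell.\tag{12}$$

Both ends are at most $30\,c\,\ell\,m^{-3/2}$ in absolute value. Finally, $\mathbb{E}[c\,\ell]\le\|c\|_p\|\ell\|_q\le K$ by the inequalities of Hölder and Jensen. In particular both bounds in (9) are integrable at $u=\bar U$, and averaging (12) over $\mathbf{y}_1$ proves (5). □

The closest earlier argument is that of Foster (2021), which builds on Goda et al. (2020). It bounds $|r|$ through a case analysis of the logarithmic series, and then applies Hölder's Inequality to the sample mean. This leaves the absolute moment $\mathbb{E}[|Z|^{3p}]$, for which the Marcinkiewicz–Zygmund Inequality is invoked. From those papers we retain the logarithmic weight in the remainder and the use of convexity to control it. The textbook integral (8) replaces the series analysis. The main saving is that the one-sided bounds (9) allow (10) and (11) to replace the Marcinkiewicz–Zygmund Inequality. The indices $p,q$ enter only to ensure that $\mathbb{E}[c\,\ell]<\infty$.

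The same expansion arises in importance weighted variational inference. Maddison et al. (2017) assume a sixth moment and an inverse moment. Domke and Sheldon (2018) obtain the leading term from $2+\alpha$ moments and an inverse moment, and Chérief-Abdellatif et al. (2025) obtain it from fourth moments of the ratio and its logarithm. The last two proofs also use the Marcinkiewicz–Zygmund Inequality.

Estimate (10) is the classical lower-tail bound for nonnegative variables; see Maurer (2003), and Pinelis (2016) for sharper forms and earlier sources. Exponential bounds have been applied to inverse moments by Wu et al. (2009), and to a self-normalised divergence estimator by Phan et al. (2026).

The variance expansion of Foster (2021, Theorem 2) follows in the same way. Here we use Lemmas 4 and 5, which record the steps above for general exponents.

**Theorem 2** (Variance of $A_{n,m}$)**.** *Suppose that (4) holds with $|\log U|^{2q}$ in place of $|\log U|^q$. Let $L=\log\big(p(\mathbf{y}_1|\mathbf{x}_1)/p(\mathbf{y}_1)\big)$ and $v=v(\mathbf{y}_1)$. Then*

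$$\mathrm{Var}[A_{n,m}]=\frac{\mathrm{Var}[L]}{n}+\frac{\mathbb{E}[v]+\mathrm{Cov}[L,v]}{nm}+\mathcal{O}\big(n^{-1}m^{-3/2}\big).\tag{13}$$

*Proof.* Put $b=-\mathbb{E}_{\mathbf{y}}[\log\bar U]$ and $d=\mathbb{E}_{\mathbf{y}}[L]=\mathbb{E}_{\mathbf{y}}[U_1\log U_1]$. Jensen's Inequality gives $b\ge0$ and $0\le d\le\log a\le\sqrt a$. Also $\mathbb{E}[L^2]=\mathbb{E}[U\log^2U]$ and $\mathbb{E}[|L|v]\le\mathbb{E}[(1+a)a]$ are finite. As $L$ and $\bar U$ are independent given $\mathbf{y}_1$,

$$n\,\mathrm{Var}[A_{n,m}]=\mathrm{Var}[L]+2\,\mathrm{Cov}[d,b]+\mathbb{E}[\log^2\bar U]-\mathbb{E}[b]^2.\tag{14}$$

The last term is $\mathcal{O}(m^{-2})$ by Theorem 1.

For the covariance, let $\varepsilon=b-v/(2m)$, the middle term of (12). Since $b\ge0$, we have $-\varepsilon\le\min(c/m^2,a/m)\le\sqrt{ac}\,m^{-3/2}$. Together with (12) and $a^2\le c$, this gives $\sqrt a\,|\varepsilon|\le30\,c\,\ell\,m^{-3/2}$. Therefore $\mathrm{Cov}[d,\varepsilon]=\mathcal{O}(m^{-3/2})$, and $2\,\mathrm{Cov}[d,b]=\mathrm{Cov}[L,v]/m+\mathcal{O}(m^{-3/2})$.

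For the remaining term, write $z=1-u$ and take $r_k=r_k(u)$ from Lemma 4. Then

$$\log^2u-z^2=r_2(r_1+z)=z^3+r_2^2+2zr_3.\tag{15}$$

The last expression is at least $z^3$, since $r_3$ has the sign of $z$. The middle one is at most $0$ for $u\ge1$, and at most $2r_1r_2\le2z^3(1-\log u)^2$ for $u\le1$. By (7) and Lemma 5,

$$-\frac c{m^2}\le\mathbb{E}_{\mathbf{y}}[\log^2\bar U]-\frac vm\le60\,c\,m^{-3/2}\,\mathbb{E}_{\mathbf{y}}\big[(1+|\log U_1|)^2\big].\tag{16}$$

Hölder's Inequality now gives $\mathbb{E}[\log^2\bar U]=\mathbb{E}[v]/m+\mathcal{O}(m^{-3/2})$, and (13) follows. □

## 3 Prior Contrastive Estimation

Adding the outer sample to the inner average gives the estimator of Foster et al. (2020),

$$B_{n,m}=\frac1n\sum_{i=1}^n\log\frac{p(\mathbf{y}_i|\mathbf{x}_i)}{\frac1{m+1}\left(p(\mathbf{y}_i|\mathbf{x}_i)+\sum_{j=1}^mp(\mathbf{y}_i|\mathbf{x}_{ij})\right)}.\tag{17}$$

For its bias, the method needs no logarithmic moment.

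**Theorem 3** (Bias of $B_{n,m}$)**.** *If $U>0$ almost surely and $\mathbb{E}[U^3]<\infty$, then*

$$\left|\mathbb{E}[B_{n,m}]-I(\mathbf{x},\mathbf{y})+\frac{\mathbb{E}[v]}{2(m+1)}\right|\le15\,\mathbb{E}[U^3]\,(m+1)^{-3/2}.\tag{18}$$

*Proof.* Let $\bar U$ now be the mean of $m+1$ conditionally i.i.d. ratios $U_j$. As in Foster et al. (2020), we change the law of $\mathbf{x}_1$ from $p(\mathbf{x}|\mathbf{y}_1)$ to $p(\mathbf{x})$ and use symmetry, obtaining

$$I(\mathbf{x},\mathbf{y})-\mathbb{E}[B_{n,m}]=\mathbb{E}[U_{m+1}\log\bar U]=\mathbb{E}[\bar U\log\bar U].\tag{19}$$

Taylor's formula gives

$$u\log u+(1-u)-\frac{(1-u)^2}2=\int_u^1\frac{(t-u)^2}{2t^2}\,dt.\tag{20}$$

Comparing $t^2$ with $1$ shows that this is at least $(1-u)^3/6$. It is at most $(1-u)_+^3/2$, because it is nonpositive for $u\ge1$ and $0\le1-u/t\le1-u$ for $u\le t\le1$. Apply (7) and Lemma 5 with $k=3$, $\beta=0$ and $m+1$ samples, and average over $\mathbf{y}_1$. □

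Since $\mathbb{E}_{p(\mathbf{x},\mathbf{y})}[p(\mathbf{y}|\mathbf{x})/p(\mathbf{y})-1]=\mathbb{E}[v]$, this contains Theorem 4 of Foster (2021). We do not revisit the variance of $B_{n,m}$ or the multi-level estimator of Goda et al. (2020).

## 4 A one-sided delta method for the logarithm

This section extends the proof of Theorem 1 to other orders. Let $U_1,\dots,U_m$ be positive i.i.d. variables with mean $1$ and second moment $a<\infty$, and put $Z=1-\bar U$. In the preceding sections these results are applied given $\mathbf{y}_1$.

**Lemma 4** (Remainders)**.** *For an integer $k\ge1$, let $r_k(u)=\int_u^1(1-t)^{k-1}\,dt/t$. Then*

$$r_k(u)=-\log u-\sum_{j=1}^{k-1}\frac{(1-u)^j}{j}.\tag{21}$$

*Moreover, $0\le r_k(u)\le(1-u)^k(1-\log u)$ for $0<u\le1$, and $|r_k(u)|\le(u-1)^k$ for $u\ge1$.*

*Proof.* From $1/t=1+(1-t)/t$ we get $r_k(u)=(1-u)^k/k+r_{k+1}(u)$, which gives (21). For $u\le1$, combine this recursion with $r_{k+1}(u)\le(1-u)^k(-\log u)$. For $u\ge1$, use $1/t\le1$ in the integral. □

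**Lemma 5** (Weighted lower tail)**.** *For an integer $k\ge1$ and $\beta\in\{0,1,2\}$,*

$$\mathbb{E}\big[Z_+^k(1-\log\bar U)^\beta\big]\le5\,k!\,(a/m)^{k/2}\,\mathbb{E}\big[(1+|\log U_1|)^\beta\big].\tag{22}$$

*Proof.* With $s=(am)^{-1/2}$, we have $Z_+^k\le k!\,(a/m)^{k/2}e^{msZ}$. When $Z>0$, convexity gives $(1-\log\bar U)^\beta\le\frac1m\sum_i(1+|\log U_i|)^\beta$. Apply (11), whose derivation used only positivity, independence and the first two moments. □

We can now recover Proposition 11 of Foster (2021) under weaker assumptions, with no Hölder indices.

**Proposition 6** (Expansion to any order)**.** *Let $k\ge2$ be an integer. If $\mathbb{E}[U_1^k]<\infty$ and $\mathbb{E}[|\log U_1|]<\infty$, then*

$$\mathbb{E}[\log\bar U]=-\sum_{j=2}^{k-1}\frac{\mathbb{E}[Z^j]}{j}+\mathcal{O}\big(m^{-k/2}\big).\tag{23}$$

*Proof.* By Lemma 4, for every $u>0$,

$$|r_k(u)|\le(u-1)^k+2(1-u)_+^k(1-\log u).\tag{24}$$

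At $u=\bar U$, the second term has expectation $\mathcal{O}(m^{-k/2})$ by Lemma 5. Expand the first into products of the variables $(U_j-1)/m$. A product has mean zero if some index occurs exactly once. There are $\mathcal{O}(m^{k/2})$ other products, each with mean at most $m^{-k}\mathbb{E}[|U_1-1|^k]$. □

Finally, taking one more term identifies the true order of the error in Theorem 1.

**Proposition 7** (Optimal error term)**.** *Under (4), the left side of (5) is at most $125K\,m^{-2}$. The exponent $2$ cannot be increased.*

*Proof.* We work given $\mathbf{y}_1$, in the notation of Theorem 1. We have $r(\bar U)=Z^3/3+r_4(\bar U)$, where $r_4\ge0$ and $|\mathbb{E}_{\mathbf{y}}[Z^3]|\le c/m^2$. By Lemmas 4 and 5, the event $\bar U\le1$ contributes at most $120\,a^2\ell/m^2\le120\,c\,\ell/m^2$ to $\mathbb{E}_{\mathbf{y}}[r_4(\bar U)]$.

For the other event, put $T=\bar U-1$ and $G(t)=\int_0^t\min(|u|,u^2)\,du$. Then $TG(T)\ge0$ always, and $r_4(\bar U)=\int_0^Tu^3\,du/(1+u)\le TG(T)$ when $T>0$. We also have $G'(t+h)\le2t^2+2|h|$. Indeed, $(t+h)^2\le2t^2+2|h|$ if $|h|\le1$, and $|t+h|\le t^2+1+|h|\le t^2+2|h|$ otherwise.

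We now use the leave-one-out device of Stein (1972). Write $T=S+H$ with $H=(U_1-1)/m$, which is centred and independent of $S$. By symmetry,

$$\begin{aligned}\mathbb{E}_{\mathbf{y}}[TG(T)]&=m\,\mathbb{E}_{\mathbf{y}}\big[H\,(G(S+H)-G(S))\big]\le m\,\mathbb{E}_{\mathbf{y}}\big[H^2(2S^2+|H|)\big]\\&\le\frac{2v^2+\mathbb{E}_{\mathbf{y}}[|U_1-1|^3]}{m^2}\le\frac{4c}{m^2}.\end{aligned}\tag{25}$$

Adding the three contributions gives $|\mathbb{E}_{\mathbf{y}}[r(\bar U)]|\le125\,c\,\ell/m^2$, and $\mathbb{E}[c\,\ell]\le K$ as before.

For optimality, let $\mathbf{x}$ be uniform on $[0,1)$ and let $p(\mathbf{y}|\mathbf{x})=-\log\big((\mathbf{y}-\mathbf{x})\bmod1\big)$ on $[0,1)$. The $U_j$ are then independent standard exponentials, so (4) holds and $v=1$. With $\psi$ the digamma function, the bias is

$$\log m-\psi(m)=\frac1{2m}+\frac1{12m^2}+\mathcal{O}(m^{-4}).\tag{26}$$

The error in this model is therefore of order exactly $m^{-2}$. □
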